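# Cryptographic Limits on Predicting Ground State Properties Beyond Constant Gaps

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A spectral gap makes ground states predictable. Inside a phase with constant gap, a classical computer can learn local expectation values from examples [1–3]. The cost of these methods grows exponentially with the inverse gap, and Lewis et al. asked whether this is unavoidable [2, Sec. V]. Bandyopadhyay, Molteni, McMahon and Dunjko [4] gave a quantum learner that stays efficient at gap $\Delta=1/\mathrm{polylog}(n)$, provided only $d=O(\log n/\log\log n)$ couplings are unknown. That restriction comes from counting the Fourier modes of a Trotterised circuit, so one might expect a better algorithm to remove it.

In this work we show that it cannot be removed, and we find the gap at which learning with many unknown couplings becomes intractable. The results concern lattices of dimension $D\ge2$, with labels that are expectation values of one fixed observable.

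1. **The bound on $d$ is optimal.** If exponentially unpredictable keyed functions exist, then every $d=\omega(\log n/\log\log n)$ requires superpolynomial quantum time at some gap $1/\mathrm{polylog}(n)$. The observable has polylogarithmic support, as ref. [4] allows, and the labels may have negligible error (Theorem 3).

2. **For unrestricted $d$, the threshold is $\Delta=(\log n)^{-1/D}$.** If learning with errors (LWE) is nearly exponentially hard, then for every $\delta>0$ distribution-free quantum learning takes time $\exp(\min(d,\Delta^{-D})^{1-\delta})$. This holds for a single-qubit observable and exact labels, with an interaction range that depends on $\delta$ (Theorem 4). A classical look-up table learns the same instances in time $\mathrm{poly}(n)\exp(\tilde O(\Delta^{-D}))$. Under this assumption, the question of ref. [2] is settled for running time, including the exponent $D$.

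The second result rests on an unconditional construction (Theorem 1). It gives a spin system whose gap is at least $\Delta$ for all real values of its longitudinal fields. Nevertheless, the magnetisation of one spin evaluates a product of $\Delta^{-D+\delta}$ group elements written in those fields, for example their parity. A single spin can therefore depend decisively on almost a whole correlation volume of fields, with no phase transition between the two answers.

The closest earlier hardness statement is that of Barthe et al. [5, Sec. VI A]. They deduce from ref. [6] that circuits with polynomially many unknown parameters are hard to learn, in a setting with no gap condition. Cryptographic hardness is also known for learning the entanglement of ground states [7], which is not a local expectation value. Our passage from cryptography to learning follows refs. [8, 9]. The new difficulty is to keep the gap open while the secret varies continuously, and to make that gap almost as large as locality permits.

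## II. PROBLEM STATEMENT

Fix $D\ge2$. A Hamiltonian is *geometrically local* if it lives on a box in $\mathbb Z^D$, has $O(1)$ qubits and terms per site, and its terms have $O(1)$ norm and diameter. Expanding sites into blocks gives one qubit per site. We pad systems with idle qubits, each carrying the term $-X$. Eigenvalues $E_0\le E_1\le\cdots$ are counted with multiplicity, and the gap is $E_1-E_0$.

**Problem 1** (Gapped prediction). *The learner knows an observable $O$ with $\|O\|\le1$ and an efficiently specified, geometrically local $n$-qubit family*

$$H(x,\alpha)=\sum_jh_j(x)+\sum_{k=1}^d\alpha_kP_k, \tag{1}$$

*where the $P_k$ are Pauli operators. For every $x\in\mathcal X$ and $\alpha\in\mathbb R^d$, a known path with gap at least $\Delta$ leads to $H(x,\alpha)$ from a Hamiltonian with a known product ground state. For bounded $\alpha$, the terms of this path have bounded derivatives. Let $f_\alpha(x)$ be the expectation of $O$ in the ground state of $H(x,\alpha)$.*

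*For an unknown $\alpha\in[-1,1]^d$, the learner receives independent samples $(x,y)$, with $x$ drawn from an unknown distribution and $|y-f_\alpha(x)|\le\eta\le1/100$. With probability at least $2/3$, it must output $\hat f$ with $\mathbb E\,(\hat f(x)-f_\alpha(x))^2\le1/100$.*

This is the expectation-value version of the problem in ref. [4]. We ask only for prediction, since a learner that determines $\alpha$ can predict by adiabatic preparation. Running time includes one evaluation of $\hat f$. Our lower bounds allow non-uniform quantum learners tailored to the family. When $\eta=0$, the learner may read as many digits of a label as it has time for.

## III. GAPPED FAMILIES THAT COMPUTE

Both constructions use two components. The first copies the sign of an expectation value onto fresh qubits, keeping a gap even when that value passes through zero. The second replaces non-local diagonal couplings by local ones.

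### A. Weak readout

We start with a form of the projection lemma [10].

**Lemma 1.** *Let $K$ act on $\mathcal H$, with ground energy $0$, ground state $\phi$ and gap at least $\Gamma$. Let $V$ be Hermitian on $\mathcal H\otimes\mathcal H'$, with $\|V\|\le v\le\Gamma/4$, and put $\bar V=\langle\phi|V|\phi\rangle$. For $i<\dim\mathcal H'$,*

$$0\le E_i(\bar V)-E_i(K+V)\le2v^2/\Gamma .$$

*Proof.* The first inequality is the min-max principle. Put $P=|\phi\rangle\langle\phi|\otimes1$ and $Q=1-P$. Then $PVQ+QVP\ge-(2v^2/\Gamma)P-(\Gamma/2)Q$, so $K+V\ge(\bar V-2v^2/\Gamma)P+vQ$. The second inequality follows because $\|\bar V\|\le v$. ∎

Call a set $I$ of $r$ qubits a *bundle*. Suppose $H=A-h\sum_{i\in I}X_i$, where $h>0$ and $A$ commutes with every $Z_i$, $i\in I$. The *pinned energy* $a(z)$ is the lowest eigenvalue of $A$ on the subspace where $Z_i=z_i$. Given a target sign $\sigma$, let $|z|$ count the entries different from $\sigma$, and let $a_*=a(\sigma,\dots,\sigma)$.

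**Lemma 2.** *Let $K$ have ground state $\phi$ and gap at least $\Gamma$. Let $G_1,\dots,G_M$ be Hermitian operators of norm at most $1$ on the same space. Attach $M$ new qubits through*

$$H=K-\sum_{i=1}^M(J_iG_iZ_i+hX_i),\qquad |J_i|\le J,\quad 0<h\le J,\quad 32M^2J^2\le h\Gamma. \tag{2}$$

*Then $H$ has gap at least $7h/4$. If $\sigma J_i\langle G_i\rangle_\phi\ge\beta$ throughout a bundle of new qubits, then $a(z)-a_*\ge2\beta|z|-h/4$.*

*Proof.* Apply Lemma 1 with $v=2MJ$, for which the error is at most $h/4$. The operator $\bar V$ describes independent qubits, each with gap at least $2h$. After pinning, its ground energy is a constant minus $\sum_{i\in I}J_i\langle G_i\rangle_\phi z_i$. ∎

An Agmon-type estimate [11] turns pinned energies into error probabilities.

**Lemma 3.** *If $a(z)-a_*\ge\nu h|z|$ for all $z$, where $\nu>0$, then $\mathbb E|z|\le r/\nu$ in the ground state. If $\nu\ge8$, then also $\Pr[|z|\ge r/2]\le e^{-r/2}$.*

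*Proof.* Let $\psi$ be the ground state, let $\mathcal N$ be the operator measuring $|z|$, and let $\chi\propto e^{\mu\mathcal N}\psi$ be a unit vector. Then $e^{\mu\mathcal N}(H-E_0)e^{-\mu\mathcal N}\chi=0$. The Hermitian part of $e^{\mu\mathcal N}X_ie^{-\mu\mathcal N}$ is $X_i\cosh\mu$, and $E_0\le a_*$. Taking the real part of the inner product with $\chi$ gives

$$\nu\langle\mathcal N\rangle_\chi\le r\cosh\mu .$$

The case $\mu=0$ is the first claim. Since $\partial_\mu\ln\mathbb Ee^{2\mu|z|}=2\langle\mathcal N\rangle_\chi$, we get $\ln\mathbb Ee^{2|z|}\le2r\sinh(1)/\nu\le r/2$ for $\nu\ge8$. Markov's inequality gives the second claim. ∎

Readout onto a bundle thus costs a factor $O(r^2)$ in the gap, while the majority of the bundle errs with probability at most $e^{-r/2}$. This is a ground state analogue of von Neumann's multiplexing [12].

### B. Mediated couplings

Let $z$ list the $Z$-values of a set $S$ of qubits. We call $W=\sum_z|z\rangle\langle z|\otimes W(z)$ a *$(\Gamma,\theta)$-mediator for $w$* if each $W(z)$ is a real Hamiltonian on ancilla qubits with ground energy $w(z)$, gap at least $\Gamma$, and a real ground state within distance $\theta$ of one fixed real unit vector $\Omega$. A sum of $p$ such mediators on disjoint ancillas is a $(\Gamma,p\theta)$-mediator for the sum of their functions.

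**Lemma 4.** *Let $H'$ and $T$ act trivially on the ancillas, and let $H'-T$ commute with $Z_i$ for all $i\in S$. Put $H_{\rm id}=H'+w(Z)$. Then*

$$|E_0(H'+W)-E_0(H_{\rm id})|\le2\theta\|T\|,$$
$$\mathrm{gap}(H'+W)\ge\min(\mathrm{gap}(H_{\rm id}),\Gamma)-4\theta\|T\|.$$

*Proof.* Let $U_z$ be the plane rotation taking $\Omega$ to the ground state of $W(z)$. Then $U=\sum_z|z\rangle\langle z|\otimes U_z$ satisfies $\|U-1\|\le\theta$, and

$$U^\dagger(H'+W)U=H_{\rm id}+W'+(U^\dagger TU-T).$$

Here $W'$ vanishes when the ancillas are in $\Omega$ and is at least $\Gamma$ on the orthogonal complement. The last term has norm at most $2\theta\|T\|$. ∎

We will take $T$ to be the transverse fields on $S$. Pinning only deletes some of these fields, so the first bound also applies to pinned energies.

To transmit a coupling over distance $\ell$ with a gap of order $1/\ell$, we use a critical Ising chain. Attaching qubits weakly to the ends of a gapless chain is an idea from quantum state transfer [13].

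**Lemma 5.** *Let $\ell\ge1$, $0<J\le1/(2\ell)$, $s\in[0,1]$ and $z,z'=\pm1$. The wire*

$$W(z,z')=-\sum_{j=1}^\ell X_j-s\sum_{j=1}^{\ell-1}Z_jZ_{j+1}-s\sqrt J\,(zZ_1+z'Z_\ell) \tag{3}$$

*is a $\big(1/\ell,\,2\sqrt{J\ell(2+\ln\ell)}\big)$-mediator for $\mathrm{const}-\omega zz'$, where $0\le\omega\le J$. At $s=1$, $\omega\ge2J/3$.*

*Proof.* The case $s=0$ is immediate, so let $s>0$.

*Spectrum.* Put $Z_0=z$ and $Z_{\ell+1}=z'$. Fix $z$ and pass to the bond variables $\tau^z_j=Z_jZ_{j+1}$, $0\le j\le\ell$. The wire becomes

$$-\sum_{j=0}^{\ell}g_j\tau_j^z-\sum_{j=1}^{\ell}\tau^x_{j-1}\tau^x_j,\qquad g=(s\sqrt J,s,\dots,s,s\sqrt J),$$

restricted to the parity sector $\prod_j\tau^z_j=zz'$.

Let $R$ be the bidiagonal matrix with diagonal $g$ and superdiagonal $1$, and let $\omega_0\le\dots\le\omega_\ell$ be its singular values. By the free-fermion solution [14], the levels of this chain are $-\sum_k\omega_k+2\sum_{k\in A}\omega_k$, for $A\subseteq\{0,\dots,\ell\}$. Their parity relative to the vacuum is $(-1)^{|A|}$. The vacuum is even, because switching off the $\tau^x\tau^x$ terms keeps $\det R>0$ and so causes no ground level crossing. Hence $\omega=\omega_0$, and both sectors have gap at least $2(\omega_1-\omega_0)$.

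For $i\le j$ we have $|(R^{-1})_{ij}|=1/(g_i\cdots g_j)$. The corner entry gives $\omega_0\le J$. At $s=1$, the Frobenius norm of $R^{-1}$ is at most $1/J+\ell$, so $\omega_0\ge2J/3$.

Deleting the first column and last row of $R$ leaves an $\ell\times\ell$ matrix $R'$ with diagonal $1$ and subdiagonal $s$. The entries of its inverse are bounded by $1$, so interlacing gives $\omega_1\ge1/\ell$. The gap is therefore at least $1/\ell$.

*Ground state.* Let $\Sigma=R'R'^{\mathsf T}$, and let $\Omega$ be the ground state of (3) without its end fields. Spin-flip symmetry gives $\langle\Omega|W(z,z')|\Omega\rangle=-\mathrm{tr}\sqrt\Sigma$.

The wire is the average of two chains, each having a single end field of strength $2s\sqrt J$. By the formula for the levels and reflection symmetry, each has ground energy $-\mathrm{tr}(\Sigma+4s^2Je_1e_1^{\mathsf T})^{1/2}$. Concavity of $\mathrm{tr}\sqrt{\cdot}$ then gives

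$$\langle\Omega|W(z,z')|\Omega\rangle-E_0(W(z,z'))\le2J\,(\Sigma^{-1/2})_{11}. \tag{4}$$

For a real vector $u$, put $y=R'^{\mathsf T}u$ and $u_{\ell+1}=0$. Then $|u_j|-|u_{j+1}|\le|y_j|$. Telescoping $|u_j|$ and $u_j^2$ gives $u_1^2\le\ell\|y\|^2$ and $u_1^2\le2\|y\|\|u\|$. Thus

$$\big((\Sigma+t^2)^{-1}\big)_{11}=\sup_u\frac{u_1^2}{\|y\|^2+t^2\|u\|^2}\le\min(\ell,t^{-1},t^{-2}).$$

The identity $\Sigma^{-1/2}=\frac2\pi\int_0^\infty(\Sigma+t^2)^{-1}dt$ now gives $(\Sigma^{-1/2})_{11}\le2+\ln\ell$. By (4) and the gap, the infidelity between $\Omega$ and the ground state is at most $2J\ell(2+\ln\ell)$. With a suitable sign, their squared distance is at most twice this. ∎

### C. Filling a correlation volume

We now stack readouts in a tree of large constant fan-in $B$. Each level costs only a factor $\mathrm{polylog}(B)$ in the gap. The cost of the wires is paid once, through the overall energy scale.

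**Theorem 1.** *Let $\mathsf G$ be a finite group and $\delta>0$. There are an integer $b\ge2$ and $c>0$ with the following property. For $L\in\{b,b^2,\dots\}$ and $N=L^D$, there is a geometrically local family on $O(N)$ qubits,*

$$H_s(u)=-\sum_q\gamma_qX_q+s\Big(H_Z-\sum_{j=1}^N\sum_{g\in\mathsf G}u_{j,g}Z_{j,g}\Big), \tag{5}$$

*with $\gamma_q>0$ and $H_Z$ diagonal, such that:*

*(i) The gap is at least $cL^{-1-\delta}$ for all real $u$ and all $s\in[0,1]$.*

*(ii) There are a qubit $o$ and a function $F:\mathsf G\to[-1,1]$, with $F(1)\ge3/4$ and $F\le-3/4$ elsewhere, as follows. Encode a word $w\in\mathsf G^N$ by $u_{j,g}=1$ if $g=w_j$ and $u_{j,g}=-1$ otherwise. Then the ground state of $H_1(u)$ satisfies exactly*

$$\langle Z_o\rangle=F(w_1\cdots w_N).$$

*The locality constants depend only on $D$, $\mathsf G$ and $\delta$.*

*Proof.* Put $B=b^D$ and $m=|\mathsf G|$. Let $r$ be the least odd integer with $e^{-r/2}\le1/(8Bm)$. Set

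$$M=mr,\qquad\rho=\frac1{5000M^2},\qquad h_t=\frac{c_0\rho^t}{L\ln L},\qquad J_t=12h_t.$$

Since $r=O(\log(Bm))$, we can fix $b$ so large that $\rho\ge b^{-\delta/2}$. We then take $c_0$ small in terms of $b$, $m$ and $D$.

*The Hamiltonian.* Take the complete ordered $B$-ary tree with $N$ leaves, which form level $0$. Leaf $j$ has one qubit for each $g$, with Hamiltonian $-su_{j,g}Z_{j,g}-h_0X_{j,g}$. We regard this qubit as a bundle of size one.

A node $v$ at level $t\ge1$ has a bundle $(v,g)$ of $r$ qubits for each $g$, with transverse field $h_t$. Define the diagonal operator $G_{v,g}$ to be $+1$ if there are $g_1,\dots,g_B$ with product $g$ such that, for every $i$, bundle $g_i$ of the $i$-th child has majority $+1$. Otherwise let it be $-1$. Join $G_{v,g}$ to each qubit of $(v,g)$ by a separate wire (3) with $J=J_t$. That is, $z=G_{v,g}$ and $z'$ is the $Z$-value of that qubit.

*The layout.* Identify the level-$t$ nodes with the cubes of side $b^t$ that partition $\{0,\dots,L-1\}^D$. For $t\ge1$, the *hub* of a cube is its lowest corner plus $b^{t-1}(1,\dots,1)$.

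Place each node's bundles at its parent's hub, so that $G_{v,g}$ acts on a single site. Route all $M$ wires of an internal node along one shortest path from its hub to its parent's hub, finishing each coordinate before starting the next. Each wire has one qubit per site of the path, so its length is at most $DL$. The root keeps its bundles at its own hub and uses wires of length one.

An integer is a hub coordinate for at most one level, as its divisibility by powers of $b$ shows. Because $D\ge2$, every site on a level-$t$ wire has a hub coordinate of level $t$ or $t+1$. A site therefore meets wires from at most $2D$ levels, and at most $BM$ wires from each. This proves geometric locality.

*The gap.* Let $H^v$ contain the terms belonging to $v$ and its descendants. We show by induction that its gap is at least $h_t$ when $v$ has level $t$. This is clear for leaves.

For $t\ge1$, the children's Hamiltonians act on disjoint qubits, so their sum $K$ has gap at least $h_{t-1}$. By Lemma 5, the wires of $v$ together form a $(1/(DL),\theta)$-mediator with $\theta=O(\sqrt{c_0})$, uniformly in $L$ and $t$. The transverse fields $T$ on the bundles of $v$ and its children obey $\|T\|\le2BMh_t/\rho$. For small $c_0$ we thus have

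$$J_t\le\frac1{2DL},\qquad\theta\|T\|\le\frac{h_t}8. \tag{6}$$

Up to a constant, the operator $H_{\rm id}$ of Lemma 4 has the form (2), and our choice of $\rho$ meets the condition there. Hence $H^v$ has gap at least $7h_t/4-h_t/2\ge h_t$. At the root this is at least $c_0L^{-1-\delta/2}/\ln L$, which proves (i).

*The output.* Let $s=1$, and let $u$ encode $w$. Give bundle $(v,g)$ the target sign $\sigma=+1$ if $g$ is the product of the letters below $v$, and $\sigma=-1$ otherwise. We claim that, in the ground state of $H^v$, its majority is wrong with probability at most $1/(8Bm)$. For a leaf the probability is at most $h_0^2$, which suffices.

Suppose the claim holds for the children of $v$. In the ground state of $K$, all their $Bm$ bundles are right with probability at least $7/8$, so $\sigma\langle G_{v,g}\rangle\ge3/4$. The wires have $\omega\ge8h_t$, so Lemma 2 applies with $\beta=6h_t$. By Lemma 4 and (6), the pinned energies of $H^v$ satisfy

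$$a(z)-a_*\ge12h_t|z|-\tfrac34h_t\ge8h_t|z|\qquad(|z|\ge1).$$

Lemma 3 proves the claim. It also gives $\mathbb E|z|\le r/8$. Let $o$ be a qubit in the root's bundle for $g=1$. The qubits of a bundle can be permuted together with their wires, so $\sigma\langle Z_o\rangle\ge3/4$.

*Exactness.* We use Kilian's randomisation [15] as a symmetry. Let $w$ and $w'$ have the same product, and put $\pi_j=(w'_1\cdots w'_j)^{-1}w_1\cdots w_j$. Then $\pi_0=\pi_N=1$ and $w'_j=\pi_{j-1}w_j\pi_j^{-1}$.

At the node covering leaves $i+1,\dots,j$, relabel bundles and wires by $g\mapsto\pi_ig\pi_j^{-1}$. The products defining $G_{v,g}$ telescope, and all wires of a node are identical. This permutation of qubits therefore takes the Hamiltonian for $w$ to that for $w'$. It fixes $o$, so $\langle Z_o\rangle$ depends only on the product. ∎

Exactness matters because the trailing digits of a label could otherwise reveal intermediate values of the computation.

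### D. Storing many bits in one coupling

When $d$ is small, we store about $\log\log n$ bits in each coupling. Polynomial losses in the gap are now affordable, so a history-state mediator suffices. As in ref. [16], its clock puts almost all weight on the initial time.

**Lemma 6.** *Let $\Phi(z)=\sum_ac_a\varphi_a(z)$ with $\sum_a|c_a|\le1$. Suppose the signs $\varphi_a$ are computed from $z$ and a string $x$ by a circuit of size $C$, counting inputs. Let $0<\theta<1$. There is a two-dimensional geometrically local path $W_s$ on $\mathrm{poly}(C)$ qubits, quadratic in $s$, which is a $(2\xi,\theta)$-mediator for a function within $\xi\theta$ of $\xi s'\Phi$.*

*Here $\xi$ is independent of $x$ and $s$, and $1/\mathrm{poly}(C,1/\theta)\le\xi\le\theta$. Also $s'=s'(s)\in[0,1]$ and $s'(1)=1$. All $W_0(z)$ have the same product ground state, with energy zero.*

*Proof.* Write the computation as a Cook–Levin tableau with $M=\mathrm{poly}(C)$ cells, numbered along a snake through successive rows. Each cell has a rule that determines its symbol from nearby earlier cells, an adjacent bit of $z$, or a bit of $x$. Give each cell an extra blank state, and pad the alphabet to fill whole qubits.

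Charge energy $1$ for a non-blank cell if its predecessor is blank, a cell used by its rule is blank, or its rule is violated. The uncharged configurations are $|0\rangle,\dots,|M\rangle$, where $|t\rangle$ has its first $t$ cells correct and the rest blank.

Put $\beta=\theta/(2\sqrt M)$, $\beta_1=s\beta$, and $\beta_j=1$ for $j>1$. On cell $j$, add $\frac12|\chi\rangle\langle\chi|$ with $\chi=|\text{rule value}\rangle-\beta_j|\text{blank}\rangle$. Condition this term on cell $j+1$ being blank, and on cell $j-1$ and the cells used by the rule being non-blank. Conditions on nonexistent cells are omitted.

These terms preserve the span of the $|t\rangle$, where their quadratic form is $\frac12\sum_j|u_j-\beta_ju_{j-1}|^2$. When $u_0=0$, this is at least $\Gamma\|u\|^2$ with $\Gamma=1/(2M^2)$. Outside the span, the energy is at least $1$. So the gap is at least $\Gamma$. The ground state is proportional to $|0\rangle+s\beta\sum_{t\ge1}|t\rangle$ and lies within $\theta/2$ of $|0\rangle$.

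Let $O_a$ read the sign in the cell holding $\varphi_a$, with value $0$ on a blank. Let $p_a\ge\beta^2/2$ be the probability that this cell is non-blank at $s=1$. Add

$$V=\xi\sum_a\frac{c_a}{p_a}O_a,\qquad\xi=\frac{\theta\beta^4\Gamma}8.$$

Then $\|V\|\le v:=2\xi/\beta^2\le\theta^3\Gamma/16$. The first-order energy is $\xi s'\Phi(z)$, with $s'=s^2(1+M\beta^2)/(1+Ms^2\beta^2)$. Lemma 1 bounds the error by $2v^2/\Gamma=\xi\theta$. The gap remains at least $\Gamma-2v\ge2\xi$.

The new ground state has unperturbed energy at most $2v$, so it has moved by at most $2\sqrt{v/\Gamma}\le\theta/2$. At $s=0$, the state $|0\rangle$ is still an eigenvector of energy zero, while $E_1\ge\Gamma-v>0$. ∎

**Theorem 2.** *Let $F_\kappa(x)\in\{\pm1\}$ be computed from $\kappa\in\{0,\dots,Q-1\}^d$ and a bit string $x$ by a circuit of size $C$, counting inputs. Let $r$ be odd. There is a two-dimensional family as in Problem 1, with $d$ unknown single-qubit fields, whose size and inverse gap are $\mathrm{poly}(d,Q,C,r)$. Its observable is the majority of $r$ qubits. For each $\kappa$, there is $\alpha\in[-1,1]^d$ with*

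$$|f_\alpha(x)-F_\kappa(x)|\le2e^{-r/2}\quad\text{for all }x.$$

*Proof.* First ignore locality. For $u\in\mathbb R^d$ and $s'\in[0,1]$, consider the three layers

$$\tilde H=-\sum_{k}(u_kZ_k+X_k)-\sum_{k}\sum_{j=1}^{Q-1}(s'J_1G_{kj}Z_{kj}+h_1X_{kj})-\sum_{i=1}^r(s'J_2GZ'_i+h_2X'_i).$$

Here $G_{kj}=\frac12\big(Z_k-(j-\frac12)/Q\big)$. Also $G=F_{\hat\kappa}(x)$, where $\hat\kappa_k$ counts the $j$ with $Z_{kj}=1$. Set $J_1=18dQ^2h_1$ and $J_2=8h_2$. Choose $h_1$ and then $h_2$ inverse-polynomially small, so that (2) holds with $\Gamma=2$ for the second layer and $\Gamma=h_1$ for the third. Two uses of Lemma 2 give gap at least $7h_2/4$ for all $u$ and $s'$.

Now let $s'=1$, and choose $u_k\in[0,Q]$ with $u_k/\sqrt{1+u_k^2}=\kappa_k/Q$. In the ground state of the first layer, $|\langle G_{kj}\rangle|\ge1/(4Q)$, with positive sign exactly when $j\le\kappa_k$. Apply Lemmas 2 and 3 to each single qubit $(k,j)$, with $\nu=8dQ$. In the ground state of the first two layers, $\hat\kappa=\kappa$ with probability at least $7/8$. Hence $F_\kappa(x)\langle G\rangle\ge3/4$, and the third layer satisfies

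$$a(z)-a_*\ge12h_2|z|-h_2/4 \tag{7}$$

with target sign $F_\kappa(x)$.

The couplings between layers equal $s'\Phi$, where $\Phi$ is a combination of the signs $Z_kZ_{kj}$, $Z_{kj}$ and $GZ'_i$. By (2), its coefficients have absolute sum at most $1$. Apply Lemma 6 with $\theta=h_2/(32d)$. Let $T$ be $\xi$ times the transverse part of $\tilde H$, so $\|T\|\le2d\xi$, and define

$$H_s=T-s\sum_k\alpha_kZ_k+W_s.$$

At $s=0$, the ground state is $|+\cdots+\rangle$ with a blank tableau.

Compare $H_s$ with $\xi\tilde H$ at $u=s\alpha/\xi$. Lemma 4 gives gap at least $\xi(7h_2/4-2\theta)-4\theta\|T\|\ge\xi h_2$, for every real $\alpha$. Each pinned energy changes by at most $2\theta\|T\|+\xi\theta\le\xi h_2/4$. By (7), Lemma 3 applies to the third layer with $\nu=8$. Finally, $\xi\le1/Q$, so the chosen $\alpha=\xi u$ lies in $[0,1]^d$. ∎

## IV. PROVABLE LIMITS ON QUANTUM LEARNING

### A. Upper bounds for comparison

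The following bounds use the locality argument of refs. [2, 3]. We include them to make the dependence on the gap explicit.

**Proposition 1.** *Let $\Delta\le1/2$ and $v=(\Delta^{-1}\log\Delta^{-1})^D$.*

*(a) Problem 1 can be solved in quantum time $\mathrm{poly}(n)(d/\Delta)^{O(d)}$.*

*(b) If $O$ acts on one site, quantum time $\mathrm{poly}(n)\Delta^{-O(v)}$ suffices for every $d$.*

*(c) If, in addition, $\mathcal X=[-1,1]^{d'}$ and $x$ enters (1) in the same way as $\alpha$, the bound in (b) is achieved classically.*

*Proof.* First-order perturbation theory gives

$$\partial_{\alpha_k}f=-2\,\mathrm{Re}\sum_{j>0}\frac{O_{0j}(P_k)_{j0}}{E_j-E_0},\qquad\text{so}\qquad|\partial_{\alpha_k}f|\le2/\Delta.$$

A grid of $(d/\Delta)^{O(d)}$ parameters thus approximates every $f_\alpha$ uniformly within $1/100$. Evaluate each candidate within $1/100$ on the samples by adiabatic preparation. Keep one whose estimates are all within $3/100$ of the labels. By Occam's bound, $O(\log(\text{grid size}))$ samples suffice. This proves (a).

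Next let $w(t)=\mathrm{sgn}(t)\Pr[\zeta>|t|]$, where $\zeta$ is a centred Gaussian of variance $\tau^2$. Then $\int w(t)\sin(\omega t)\,dt=(1-e^{-\tau^2\omega^2/2})/\omega$. Substituting this above gives

$$|\partial_{\alpha_k}f|\le\int e^{-t^2/2\tau^2}\|[O(t),P_k]\|\,dt+2\Delta^{-1}e^{-\tau^2\Delta^2/2}.$$

If $P_k$ is at distance $\ell$ from $O$, the Lieb–Robinson bound [17] makes the commutator $O(e^{-c\ell})$ for $|t|\le c\ell$. Taking $\tau^2=\ell/\Delta$ yields $|\partial_{\alpha_k}f|=O(\Delta^{-1}e^{-c'\Delta\ell})$. Couplings beyond distance $O(\Delta^{-1}\log\Delta^{-1})$ therefore change $f$ by at most $1/1000$ in total. Only $O(v)$ couplings remain, which proves (b).

In (c), the same estimates apply to $x$. They partition $\mathcal X$ into $\Delta^{-O(v)}$ cells, on each of which $f_\alpha$ varies by at most $1/100$. Store one label per sampled cell. The expected mass of unsampled cells is at most the number of cells divided by the number of samples. ∎

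### B. The number of unknown couplings

**Assumption A.** *There are $c>0$ and polynomial-size circuits for $F_\kappa(x)\in\{\pm1\}$, with $\kappa,x\in\{0,1\}^\lambda$, such that the following holds for all large $\lambda$. For uniform $\kappa$, no quantum circuit of size $2^{c\lambda}$, given uniformly random labelled examples, predicts a fresh label with probability $0.6$.*

Any pseudorandom function with exponential security against quantum circuits has this property.

**Theorem 3.** *Assume A. Let $d=\omega(\log n/\log\log n)$ with $d\le\mathrm{polylog}(n)$, and let $\eta\ge2^{-\mathrm{polylog}(n)}$. There are instances of Problem 1 with $\Delta\ge1/\mathrm{polylog}(n)$, uniform inputs, and an observable on $O(\log(1/\eta))$ qubits, on which every quantum learner needs time*

$$(\log n)^{\Omega(d)}=n^{\omega(1)}.$$

*Proof.* Let $Q$ be the power of two in $[\log n,2\log n)$, and put $\lambda=d\log_2Q$. Read a key as $d$ digits in base $Q$. Apply Theorem 2 with the least odd $r$ for which $2e^{-r/2}\le\eta$, and pad to $n$ qubits.

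The examples $(x,F_\kappa(x))$ are then valid training data. A successful hypothesis has the wrong sign with probability below $0.02$. The learner therefore predicts a fresh label with probability at least $\frac23\cdot0.98>0.6$, so it needs time $2^{\Omega(\lambda)}$. ∎

This matches Proposition 1(a) up to the constant in the exponent. Superpolynomial hardness extends to larger $d$ by placing the extra couplings on idle qubits.

### C. The gap

**Assumption B** (LWE [18], nearly exponential form). *Let $q$ be the power of two in $[\lambda^2,2\lambda^2)$, and let $\kappa\in\mathbb Z_q^\lambda$ be uniform. An LWE sample is $(a,\langle a,\kappa\rangle+e)$, with $a$ uniform and $e$ a rounded centred Gaussian of standard deviation $\lambda$. For every $\epsilon>0$ and all large $\lambda$, no quantum circuit of size $2^{\lambda^{1-\epsilon}}$ distinguishes independent LWE samples from uniform ones with advantage $1/10$.*

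To retain the exponent $D$, we need to write decryption as a group product of nearly linear length. A *program* for a Boolean function $f$ is a product of permutations, each determined by one input bit, that equals $\tau^f$ for a fixed 3-cycle $\tau$.

The following auxiliary lemma combines Barrington's method [19] with carry-save addition [20]. Trading a larger constant width for nearly linear length goes back to Cleve [21].

**Lemma 7.** *For every $\epsilon>0$ there is a fixed symmetric group with the following property. For large $\lambda$ and $1\le t\le3\log_2\lambda$, the top bit of $c+\langle a,\kappa\rangle\bmod2^t$ has a program of length at most $\lambda^{1+\epsilon}$ over that group. Its inputs are the bits of $c\in\mathbb Z_{2^t}$ and $a,\kappa\in\mathbb Z_{2^t}^\lambda$.*

*Proof.* Constants can be absorbed into neighbouring factors. So changing $\tau$ by conjugation, inverting a program, and negating its function cost no length. Two 3-cycles sharing exactly one point have a 3-cycle as their commutator, which implements AND. A circuit of fan-in two and depth $h$ therefore multiplies the maximum length of its input programs by at most $4^h$.

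*Counting.* Suppose $f_1,\dots,f_B$ have programs of length at most $\ell$, and put $S=\sum_if_i$. For odd $p$, the shift $\pi$ of $\mathbb Z_p$ is a product of $(p-1)/2$ three-cycles. Thus $\pi^S$ is a product of length at most $pB\ell/2$. Adjoin four points $A,A',C,C'$. The commutator of

$$\pi^S(0\ A\ A')\pi^{-S}=(S\ A\ A')$$

with $(j\ C\ C')$ is a fixed 3-cycle if $S\equiv j\pmod p$, and is trivial otherwise. So this congruence has a program of length at most $2pB\ell$.

The odd primes up to $O(\log B)$ have product greater than $B$. By the Chinese remainder theorem, $S$ is a modular sum of $O(\log^2B)$ constants of $O(\log B)$ bits, selected by these congruences. A balanced tree of modular adders computes this sum in depth $O((\log\log B)^2)$. Each of the $\beta=\lceil\log_2(B+1)\rceil$ digits of $S$ therefore has a program of length $B^{1+o(1)}\ell$, on $O(\log B)$ points.

*Adding.* Expanding $\kappa$ in binary writes $c+\langle a,\kappa\rangle$ as a sum of $\lambda t+1$ numbers whose bits have programs of length at most $4$. Split these numbers into groups of $B$, padding with zeros. In each group, count the ones in every binary position. The digits of these counts form $\beta$ numbers with the same sum modulo $2^t$.

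While more than $B$ summands remain, such a round divides their number by at least $B/(2\beta)$ and multiplies program lengths by at most $B^{1+o(1)}$. The last $B$ numbers can be added in depth $O_B(\log 2t)$. For a large enough constant $B$, the final length is at most $\lambda^{1+\epsilon/2}\,\mathrm{polylog}(\lambda)$. ∎

**Theorem 4.** *Assume B and fix $\delta>0$. Let $d_*=\min(d,\Delta^{-D})$ be sufficiently large, and let $n\ge2d$. There is an instance of Problem 1 with exact labels and a single-qubit observable on which every quantum learner needs time at least*

$$\exp\big(d_*^{\,1-\delta}\big).$$

*Both $x\in[-1,1]^{d'}$ and $\alpha$ enter as longitudinal fields, and the gapped path is a linear interpolation. The locality constants depend only on $D$ and $\delta$.*

*Proof.* Choose $\epsilon>0$ with $(1-\epsilon)/(1+\epsilon)^3>1-\delta$, and put $\lambda=\lfloor d_*^{1/(1+\epsilon)^3}\rfloor$. Take the program of Lemma 7 for the modulus $q$. Pad it with identities to a length $N=O(\lambda^{1+\epsilon})$ allowed by Theorem 1, applied with $\epsilon$ in place of $\delta$.

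The fields of letters that depend on $\kappa$ form $\alpha$, and the remaining fields form $x$. For large $d_*$, the construction uses at most $d_*$ qubits. Its gap is at least

$$cN^{-(1+\epsilon)/D}\ge d_*^{-1/D}\ge\Delta.$$

Idle qubits and fields bring the sizes up to $n$ and $d$.

Suppose there is a faster learner. Given a challenge sample $(a,c_0)$, draw a uniform bit $y$. Form the input $x$ corresponding to

$$(-a,\ c_0+q/4+yq/2),$$

and attach the label $F(\tau^y)$. The two numbers $F(1)$ and $F(\tau)$ do not depend on $\kappa$, so as many of their digits as the learner reads can be hard-wired. Train the learner on these examples. Then test whether the sign of its hypothesis recovers $y$ on a fresh example.

For LWE samples, the program computes the top bit of $e+q/4+yq/2$. This equals $y$ whenever $|e|<q/4$, which fails with probability $e^{-\Omega(\lambda^2)}$ per sample. By Theorem 1(ii), all labels are therefore exact, except with probability $o(1)$. The test succeeds with probability at least $\frac23\cdot0.98-o(1)$.

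For uniform samples, the fresh $y$ is independent of everything the learner sees, so the test succeeds with probability $1/2$. We have obtained a distinguisher of size $\exp(O(d_*^{1-\delta}))\le2^{\lambda^{1-\epsilon}}$ with advantage above $1/10$, contradicting Assumption B. ∎

In particular, let $\Delta=(\log n)^{-a}$, let $d$ be unrestricted, and consider families as in Proposition 1(c). For $a<1/D$, a classical computer learns them in polynomial time. For $a>1/D$, Assumption B rules out polynomial time even on a quantum computer. This is compatible with the separation of ref. [4], which concerns families with few unknown couplings.

### D. Scope

The lower bounds do not cover classical-shadow labels, which would let the learner inspect the qubits carrying the unknown fields. Richer labels are known to remove a similar restriction when learning dynamics [22]. We also do not treat $D=1$, where our layout would need an unbounded number of wires per site. Finally, the hard input distribution in Theorem 4 depends on $\alpha$, as distribution-free learning permits. We leave open whether the same exponent follows from LWE for uniform inputs, or with an interaction range independent of $\delta$.

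---

[1] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill, Science **377**, eabk3333 (2022).

[2] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, and J. Preskill, Nat. Commun. **15**, 895 (2024); section number from arXiv:2301.13169.

[3] C. Rouzé, D. Stilck França, E. Onorati, and J. D. Watson, Nat. Commun. **15** (2024), arXiv:2301.12946.

[4] R. Bandyopadhyay, R. Molteni, N. A. McMahon, and V. Dunjko, *Quantum advantage in predicting ground state properties beyond constant gaps*.

[5] A. Barthe, M. Y. Rad, M. Grossi, and V. Dunjko, arXiv:2506.17089 (2025).

[6] S. Arunachalam, A. B. Grilo, and A. Sundaram, SIAM J. Comput. **50**, 972 (2021).

[7] A. Bouland, C. Zhang, and Z. Zhou, arXiv:2411.04353 (2024); A. Gheorghiu, arXiv:2605.31448 (2026).

[8] M. Kearns and L. Valiant, J. ACM **41**, 67 (1994).

[9] A. R. Klivans and A. A. Sherstov, J. Comput. Syst. Sci. **75**, 2 (2009).

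[10] J. Kempe, A. Kitaev, and O. Regev, SIAM J. Comput. **35**, 1070 (2006).

[11] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations* (Princeton, 1982).

[12] J. von Neumann, in *Automata Studies* (Princeton, 1956), p. 43.

[13] A. Wójcik et al., Phys. Rev. A **72**, 034303 (2005).

[14] E. Lieb, T. Schultz, and D. Mattis, Ann. Phys. **16**, 407 (1961); P. Pfeuty, Ann. Phys. **57**, 79 (1970).

[15] J. Kilian, in *Proc. 20th STOC* (1988), p. 20.

[16] L. Zhou and D. Aharonov, arXiv:2102.02991 (2021).

[17] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972).

[18] O. Regev, J. ACM **56**, 34 (2009).

[19] D. A. Barrington, J. Comput. Syst. Sci. **38**, 150 (1989).

[20] M. S. Paterson, N. Pippenger, and U. Zwick, *Optimal carry save networks*, in *Boolean Function Complexity* (Cambridge, 1992).

[21] R. Cleve, Comput. Complexity **1**, 91 (1991).

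[22] R. Bandyopadhyay, R. Molteni, J. Eisert, V. Dunjko, and S. Jerbi, arXiv:2607.06472 (2026).
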